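# Valuing an Order-Preserving Predictor of Unobserved No-Purchase Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

A firm that records only sales can learn how buyers divide among its products, but not how many visitors leave without buying. Xiong, Talluri and Wang (2026) fill this gap with an auxiliary predictor that is miscalibrated but roughly preserves the order of no-purchase probabilities. We ask how much such a predictor is worth for choosing an assortment, and we give the exact minimax answer. The random utility model and the assortment constraints are arbitrary, and item revenues lie in $[1,\rho]$. With a predictor that orders all assortments correctly, the best competitive ratio is $1+\ln\rho$. With no predictor, it is $(1+\rho)^2/(2\rho)$ for $\rho\le3$, $4-4/\rho$ for $3\le\rho\le4$, and $3+\ln(\rho/4)$ for $\rho\ge4$. The predictor therefore lowers the ratio by at most $1$, and by exactly $2-\ln4\approx0.61$ once $\rho\ge4$. A predictor that may misorder purchase probabilities within a factor of two does not lower it at all. The optimal predictor-free rule solves one linear program built from purchase shares. We also give a finite-sample guarantee, a polynomial-time algorithm for cardinality constraints, and an extension to multiple predictors.

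## 1 Introduction

Assortment decisions in retail, travel and e-commerce usually rest on choice models fitted to transaction records. These records show what each buyer chose and omit the visitors who bought nothing. Expected revenue is the average revenue per sale times the probability of a sale, and the records reveal only the first factor. A long line of work restores the second through assumptions on arrivals or through external market information (Talluri and van Ryzin, 2004; Newman et al., 2014; Li et al., 2025).

Xiong, Talluri and Wang (2026), henceforth XTW, take the external information to be a black-box predictor of the no-purchase probability. They correct its bias when it is affine in the true logit or nearly order-preserving. A firm that must build or buy such a predictor faces an earlier question: *how much better can it decide with the predictor than without it?* One might expect a large difference. A shelf-space constraint leaves a very large number of assortments, and purchase records seem to say nothing about which of them attract more buyers.

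We show that the worst-case difference is a small additive constant. Suppose that the items of $S$ take a fraction $Q$ of sales when assortments $S$ and $T$ are offered together. Then $S$ alone sells at least $Q$ times as often as $T$ alone. This inequality defines a zero-sum game, whose equilibrium turns out to be a minimax-optimal assortment rule. Table 1 shows the resulting guarantees.

**Table 1.** Largest fraction of optimal revenue that can be guaranteed.

| Highest over lowest revenue, $\rho$ | 1 | 2 | 4 | 10 | 100 |
|---|---|---|---|---|---|
| Purchase data and an order-preserving predictor | 100% | 59.1% | 41.9% | 30.3% | 17.8% |
| Purchase data alone | 50% | 44.4% | 33.3% | 25.5% | 16.1% |

The comparison is made under three conditions:

- **Learnable shares.** The firm can estimate how buyers divide among offered items, including in the union of two candidate assortments.
- **Unknown traffic.** It does not know how many visitors saw each historical assortment.
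- **Randomized decisions.** It may draw its assortment from a lottery and is judged on expected revenue.

**Contributions.** (i) We determine the minimax ratio of constrained assortment optimization from purchase-only data (Theorem 2). It is the least area under a *convex* function lying above a hyperbola. With an order-preserving predictor, the function need only be *monotone* (Theorem 1). (ii) When shares are logit, our rule is optimal on every instance, and a predictor that is exact up to an intercept can at most double its guarantee (Theorem 4). (iii) We treat estimated shares, computation and multiple predictors (Theorems 3 and 5, Proposition 3).

## 2 Related Literature

### 2.1 Assortment Decisions under Limited Information

Three lines of work are closest to ours.

- *Unobserved no-purchases.* The papers cited above estimate a specified choice model, and XTW bound the revenue loss of the plug-in decision. Bugni et al. (2026) derive the identified set of the random-coefficients logit model when outside shares are missing.
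- *Robust assortment optimization.* Farias et al. (2013) and Sturt (2025) consider all ranking-based models consistent with data that include no-purchases. Wang et al. (2024) show the benefit of randomizing. Ahmadnejadsaein et al. (2026) study minimax regret after an experiment in which a no-purchase can be observed.
- *Prior-free guarantees.* The ratio $1+\ln\rho$ and its discrete form are classical in single-product pricing and booking control (Ball and Queyranne, 2009; Eren and Maglaras, 2010), as is the regret $1/e$ (Bergemann and Schlag, 2008). Berbeglia and Joret (2020) obtain $1+\ln\rho$ for revenue-ordered assortments when there are no constraints.

Theorem 1 adapts the classical pricing argument. The main new result is Theorem 2. To our knowledge, no exact guarantee was known for constrained assortments under a general random utility model with unobserved no-purchases.

### 2.2 Decisions from Pairwise Comparisons

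With equal revenues, our rule is essentially the maximal lottery of Kreweras (1965) and Fishburn (1984). Its distortion is analyzed in other utility models by Charikar et al. (2024) and Gölz et al. (2025). Unequal revenues make the game asymmetric. We analyze it with the score inequalities of Landau (1953) and a version of the fact that Bradley–Terry models realize interior score vectors (Joe, 1988). Proposition 1 uses the known behavior of quicksort with imprecise comparisons (Acharya et al., 2018), and Theorem 5 uses the stable lotteries of Cheng et al. (2020). We prove the forms of these tools that we need.

## 3 Problem Setup

**Choice model.** We fix a context and suppress it. Each item $i$ in a finite set $\mathcal I$ has revenue $r_i>0$. A customer has a random *list*, the ordered set of items she prefers to the outside option. She buys the first listed item on offer, if there is one. The distribution of lists is arbitrary, so every random utility model is covered.

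Let $p_i(S)$ be the probability of choosing $i$ from $S$. Let $D(S)=1-p_0(S)$ be the purchase probability, assumed positive for nonempty $S$. Define
$$
q_i(S)=\frac{p_i(S)}{D(S)},\qquad \bar r(S)=\sum_{i\in S}r_iq_i(S),\qquad R(S)=\bar r(S)D(S).
$$
We call $q_i(S)$ a *share* and $\bar r(S)$ the *ticket* of $S$. Shares are *logit* if $q_i(S)=w_i/w(S)$ for positive weights, where $w(S)=\sum_{i\in S}w_i$. The model is multinomial logit (MNL) if also $D(S)=w(S)/(w_0+w(S))$ for some $w_0>0$.

The firm chooses from an arbitrary family $\mathcal F$ of nonempty assortments, and $R^*=\max_{S\in\mathcal F}R(S)$. We write $\mathcal F_k=\{S:1\le|S|\le k\}$.

**Missing data and predictor.** As in XTW, a record is an assortment and a chosen item, drawn conditionally on a purchase. Any distribution $P$ of recorded assortments is compatible with any $D$, because traffic may be proportional to $P(S)/D(S)$. Unlimited records therefore reveal the shares and nothing more.

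A predictor assigns each assortment a no-purchase logit $y(S)$. We call it *$K$-monotone* if
$$
y(S)\le y(T)\quad\Longrightarrow\quad D(S)\ge D(T)/K,
$$
and *order-preserving* if $K=1$. Write $\eta=\operatorname{logit}p_0$. The noise-free affine predictor $y=a^*+b^*\eta$ of XTW is order-preserving when $b^*>0$. Their perturbed link, with slope at least $m_0$ and perturbation at most $\Delta$, is $e^{2\Delta/m_0}$-monotone.

The consistency result of XTW assumes that the inclusive value $\log w(S)$ is learned together with its additive constant, and their design condition excludes a constant outside feature. Shares do not determine this constant, and a change in it can be absorbed by $a^*$. We therefore leave it unknown.

**Performance criterion.** A *rule* sees $\mathcal F$, the revenues, all shares and any available predictor. It returns a random $\hat S\in\mathcal F$. It is *$C$-competitive* on a class of instances if $\mathbb E R(\hat S)\ge R^*/C$ on each of them. The *minimax ratio* is the infimum of such $C$ over all rules.

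We consider the class of instances whose feasible tickets lie in a set $\mathcal R$. This set is either the interval $[1,\rho]$ or a finite *ladder* $t_1>\dots>t_L>0$.

## 4 Key Structural Insight for Comparing Assortments

Define the *head-to-head share*
$$
Q(S,T)=\sum_{i\in S}q_i(S\cup T).
$$
It is observable, yet it restricts the unobserved purchase probabilities. Proofs for this section are in Appendix A.

**Lemma 1.** *For all nonempty $S$ and $T$, we have $D(S)\ge Q(S,T)D(T)$ and $Q(S,T)+Q(T,S)\ge1$.*

When shares are logit, the first inequality can be tight for every $S$ at once.

**Lemma 2.** *For any logit shares and any nonempty $T$, there is a model $\mathcal M_T$ with these shares in which $D(S)=Q(S,T)=w(S)/w(S\cup T)$ for all nonempty $S$.*

The model $\mathcal M_T$ is a boundary case of the general attraction model of Gallego et al. (2015). Purchase records cannot distinguish it from MNL.

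Lemma 1 already lets the firm build a nearly monotone predictor of its own.

**Proposition 1.** *The shares determine a predictor that is $4$-monotone in every model with those shares. No such statement holds for any $K<2$.*

To state the exact ratios, call a nonincreasing function $\varphi:[0,\infty)\to[0,\infty)$ a *cover* of $\mathcal R$ if $\varphi(1/t)\ge t$ for all $t\in\mathcal R$. Let
$$
\Lambda(\mathcal R)=\inf_{\text{covers }\varphi}\int_0^\infty\varphi,
\qquad
\Gamma(\mathcal R)=\inf_{\text{convex covers }\varphi}\int_0^\infty\varphi .
$$
The next two sections show that these are the minimax ratios with and without an order-preserving predictor.

## 5 Order-Preserving Predictor

An order-preserving predictor reduces the problem to posting a single price. For a threshold $t$, let $S(t)$ minimize $y$ among the feasible assortments with ticket at least $t$. Only the threshold remains to be chosen.

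**Theorem 1 (Minimax ratio with a predictor).** *With an order-preserving predictor, the minimax ratio is $\Lambda(\mathcal R)$. With the convention $t_{L+1}=0$,*
$$
\Lambda(\{t_1,\dots,t_L\})=\sum_{l=1}^L\Big(1-\frac{t_{l+1}}{t_l}\Big),\qquad \Lambda([1,\rho])=1+\ln\rho .
$$
*The ratio is unchanged if the model is known to be MNL and $y=\eta+a^*$ with only $a^*$ unknown. For $\mathcal R=[1,\rho]$, it is also unchanged if $\mathcal F=\mathcal F_k$ for any fixed $k$.*

The proof is in Appendix B. In the worst case, a predictor that is exact up to an intercept is no more useful than its ranking.

## 6 Purchase Data without a Predictor

Applying the threshold rule to the predictor of Proposition 1 gives ratio $4(1+\ln\rho)$. We can remove the factor $4$ by treating ticket and volume together.

### 6.1 Head-to-Head Lottery

By Lemma 1, $R(S)\ge G(S,T)R(T)$, where
$$
G(S,T)=\frac{\bar r(S)\,Q(S,T)}{\bar r(T)} .
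$$
We choose the lottery for which this bound is best against every rival $T$.

> **Algorithm 1 (Head-to-Head Lottery).**
>
> 1. Compute $\bar r(S)$ and $Q(S,T)$ for all $S,T\in\mathcal F$.
> 2. Over probability vectors $\mu$ on $\mathcal F$, solve the linear program
> $$v^*=\max_\mu\ \min_{T\in\mathcal F}\ \sum_{S\in\mathcal F}\mu_S\,G(S,T).$$
> 3. Draw $\hat S$ from an optimal $\mu$.

Taking $T$ to be optimal gives $\mathbb E R(\hat S)\ge v^*R^*$. The value $v^*$ is thus a guarantee that the firm can compute from its own data.

### 6.2 Analysis

Proofs for this section are in Appendix C.

**Theorem 2 (Minimax ratio without a predictor).** *Algorithm 1 is $\Gamma(\mathcal R)$-competitive, and no rule has a smaller ratio. In particular,*
$$
\Gamma([1,\rho])=
\begin{cases}
(1+\rho)^2/(2\rho), & 1\le\rho\le3,\\
4-4/\rho, & 3\le\rho\le4,\\
3+\ln(\rho/4), & \rho\ge4 .
\end{cases}
\tag{1}
$$
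*The lower bound holds even if shares are logit and the rule is given a $2$-monotone predictor. For $\mathcal R=[1,\rho]$, it holds with item revenues in $[1,\rho]$ and $\mathcal F=\mathcal F_k$, for every fixed $k$.*

The difference between (1) and $1+\ln\rho$ is at most $1$, and it equals $2-\ln4$ for all $\rho\ge4$. The loss is additive because the two difficulties work against each other. Assortments are hard to rank when they split sales evenly. An even split also certifies that neither has much less demand than the other, which makes the higher ticket safer to choose.

This effect needs closely spaced tickets. On a ladder whose successive ratios tend to infinity, $\Lambda\to L$ and $\Gamma\to2L$, so there the predictor is worth a factor of two.

The theorem also shows how accurate a predictor must be to help. A $2$-monotone predictor never improves the minimax ratio. The constant $2$ cannot be lowered, since with equal revenues a $K$-monotone predictor achieves ratio $K$.

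#### 6.2.1 Finite-sample error

**Theorem 3 (Estimated shares).** *Let revenues lie in $[1,\rho]$. Suppose that $n$ independent purchases are recorded for each union $S\cup T$ with $S,T\in\mathcal F$, including $S=T$. With probability at least $1-\delta$ over the records, Algorithm 1 run on the empirical shares satisfies*
$$
\frac{\mathbb E R(\hat S)}{R^*}\ \ge\ \frac1{\Gamma([1,\rho])}-\rho\sqrt{\frac{2\ln(2|\mathcal F|^2/\delta)}{n}} .
$$

The first term accounts for the missing no-purchases and the second for share estimation. The proof also applies to a fitted share model with a uniform error bound, in which case the unions need never be displayed.

### 6.3 Example: Logit Shares

Theorems 1 and 2 compare worst cases. For logit shares, the comparison can be made on each instance.

**Theorem 4 (Instance optimality).** *Fix any revenues, any family $\mathcal F$ and any logit shares.*

1. *No lottery guarantees more than the fraction $v^*$ of $R^*$ over all models with these shares.*
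2. *No lottery guarantees more than $2v^*$, even if the model is known to be MNL and a predictor $y=\eta+a^*$ with unknown $a^*$ is available.*

As an illustration, take one display slot. Let there be many premium items with revenue $2$ and weight $1$, and many basic items with revenue $1$ and weight $5$. For distinct items, with premium listed first, the payoff matrix is
$$
G=\begin{pmatrix}1/2&1/3\\5/12&1/2\end{pmatrix}.
$$
As the catalog grows, the optimal lottery shows a random premium item with probability $1/3$ and guarantees $4/9$ of $R^*$. By (1), this is a worst case for $\rho=2$.

## 7 Discussion and Extension

Proofs for this section are in Appendix D.

### 7.1 Cardinality-Constrained Assortment Optimization

Algorithm 1 has one variable per feasible assortment. Under a cardinality constraint, we can avoid the enumeration at a constant-factor cost.

**Theorem 5 (Polynomial time).** *Fix $\epsilon>0$. For $\mathcal F=\mathcal F_k$ and revenues in $[1,\rho]$, there is a $(2+\epsilon)(1+\ln\rho)$-competitive rule whose running time and number of share queries are polynomial in $|\mathcal I|$. For $k\ge k_0(\epsilon)$, it queries only feasible assortments.*

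For $\rho=1$, this matches Theorem 2 up to $\epsilon$. For general $\rho$, ratios of order $\log^{1-\epsilon}\rho$ are NP-hard to attain even when the model is known (Aouad et al., 2018).

### 7.2 Additive Optimality Gap

XTW measure decision quality by an additive gap. The predictor's value is modest on this scale too.

**Proposition 2.** *Let revenues lie in $(0,R_{\max}]$. The minimax value of $R^*-\mathbb E R(\hat S)$ is $R_{\max}/e$ with an order-preserving predictor and $R_{\max}/2$ without one.*

### 7.3 Multiple Predictors

XTW combine several predictors by averaging or by taking medians, which suits the case where most are reliable. With head-to-head shares, one reliable predictor is enough.

**Proposition 3.** *Let revenues be equal. Given $M$ predictors, of which an unknown one is order-preserving and the rest are arbitrary, the minimax ratio is $2M/(M+1)$. It is attained by running Algorithm 1 on the predictors' favorite assortments.*

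## 8 Conclusion

For worst-case assortment decisions, purchase records contain much of what an order-preserving predictor would add. When revenues span a wide range, most of the loss comes from not knowing how demand responds to the assortment, and a ranking does not reveal this. Improving on $1+\ln\rho$ requires further information, such as the level of the outside option or traffic counts.

Our results concern guarantees, and a predictor may be worth more on typical instances. We have not determined the minimax ratio for $K$-monotone predictors with $1<K<2$, or the best constant in Proposition 1.

## A Proofs for Section 4

**Proof of Lemma 1.** A customer who buys an item of $S$ from $S\cup T$ has an item of $S$ on her list. She therefore also buys when $S$ is offered alone. Hence
$$
D(S)\ge Q(S,T)D(S\cup T)\ge Q(S,T)D(T).
$$
The second inequality of the lemma holds because every sale from $S\cup T$ lies in $S$ or in $T$. ∎

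**Proof of Lemma 2.** Give the items independent exponential clocks with rates $w_i$. List them in the order in which they ring, up to and including the first item of $T$. An item $i\in S$ is bought from $S$ exactly when it rings first in $S\cup T$. Thus $p_i(S)=w_i/w(S\cup T)$, which gives the stated shares and purchase probabilities. ∎

**Proof of Proposition 1.** Order the nonempty assortments by quicksort. Given a pivot $P$, place $S$ before $P$ if $Q(S,P)\ge1/2$ and after $P$ otherwise, and recurse on both sides. Let $y(S)$ be the final position of $S$.

By Lemma 1, an assortment placed before $P$ has purchase probability at least $D(P)/2$. One placed after $P$ has purchase probability at most $2D(P)$. If $S$ precedes $T$, they were separated by some pivot $P$, possibly one of the two. So $D(S)\ge D(P)/2\ge D(T)/4$.

For the last claim, take two items with equal logit weights and suppose $y(\{1\})\le y(\{2\})$. In $\mathcal M_{\{2\}}$ we have $D(\{1\})=1/2$ and $D(\{2\})=1$. ∎

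## B Proof of Theorem 1

For a ladder, write $x_l=1/t_l$ and $x_0=0$. Its smallest cover equals $t_l$ on $(x_{l-1},x_l]$ and vanishes beyond $x_L$. The area is $\sum_l t_l(x_l-x_{l-1})=\sum_l(1-t_{l+1}/t_l)$. The smallest cover of $[1,\rho]$ is $\min(\rho,1/x)$ on $[0,1]$, with area $1+\ln\rho$. Increasingly fine ladders in $[1,\rho]$ approach this value.

*Upper bound.* Let $t_1>\dots>t_L$ be the feasible tickets of the instance, and let $\Lambda'\le\Lambda(\mathcal R)$ be the value of this ladder. Offer $S(t_l)$ with probability $(1-t_{l+1}/t_l)/\Lambda'$. If an optimal $T$ has ticket $t_j$, then $R(S(t_l))\ge t_lD(T)$ for all $l\ge j$. The expected revenue is therefore at least
$$
\sum_{l\ge j}(t_l-t_{l+1})D(T)/\Lambda'=R^*/\Lambda'.
$$

*Lower bound.* Fix a ladder with value $\Lambda$. Give item $l$ revenue $t_l$ and weight $\omega^{2l}$, and let $\mathcal F=\mathcal F_k$. Take $k=1$ if tickets must lie in the ladder. Let model $j$ be MNL with $w_0=\omega^{2j-1}$. These $L$ models have the same shares, and in each of them $y(S)=-\ln w(S)$ equals $\eta(S)$ plus a constant. A rule must use the same lottery in all of them.

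Let $l$ be the largest index in $S$. As $\omega\to\infty$, model $j$ has $R(S)\to t_l\mathbf 1\{l\ge j\}$ and $R^*\to t_j$. Draw $j$ with probability $t_j(x_j-x_{j-1})/\Lambda$. For every $S$,
$$
\mathbb E\,\frac{R(S)}{R^*}\ \to\ \frac{t_l}{\Lambda}\sum_{j\le l}(x_j-x_{j-1})=\frac1\Lambda .
$$
Hence no rule has a ratio below $\Lambda$. ∎

## C Proofs for Section 6

### C.1 The value of the game

**Lemma 3.** *Let $\bar r:\mathcal F\to\mathcal R$. Let $Q$ be any nonnegative matrix with $Q(S,T)+Q(T,S)\ge1$ for all $S,T$. Then $v^*\ge1/\Gamma(\mathcal R)$.*

*Proof.* Since $Q(S,S)\ge1/2$, we have $v^*>0$. By the minimax theorem, some probability vector $\pi$ satisfies $\sum_T\pi_TG(S,T)\le v^*$ for all $S$. Put
$$
\nu_T=\frac{\pi_T}{v^*\bar r(T)},\qquad B_S=\sum_T\nu_TQ(S,T).
$$
Then $B_S\le1/\bar r(S)$. Every cover $\varphi$ therefore satisfies
$$
\frac1{v^*}=\sum_S\nu_S\,\bar r(S)\le\sum_S\nu_S\,\varphi(B_S).
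\tag{2}
$$

Fix $z>0$. Let $\mathcal A=\{S:B_S<z\}$ and $a=\sum_{S\in\mathcal A}\nu_S$. Symmetrizing gives
$$
\sum_{S\in\mathcal A}\nu_SB_S\ge\sum_{S,T\in\mathcal A}\nu_S\nu_TQ(S,T)\ge a^2/2 .
$$
It follows that
$$
\sum_S\nu_S(z-B_S)^+\le za-\frac{a^2}2\le\frac{z^2}2=\int_0^\infty(z-x)^+\,dx .
\tag{3}
$$

A convex cover of finite area can be written on $(0,\infty)$ as $\varphi(x)=\int(z-x)^+\lambda(dz)$, where $\lambda=\varphi''$ is a nonnegative measure. Also $B_S>0$ whenever $\nu_S>0$. Integrating (3) against $\lambda$ and using (2) gives $1/v^*\le\int\varphi$. ∎

### C.2 Indistinguishable instances

Fix a ladder, with $x_l=1/t_l$. For $\alpha\in\mathbb R_+^L$, let $A_l=\alpha_1+\dots+\alpha_l$ and $V(\alpha)=\sum_l\alpha_lt_l$. Call $\alpha$ *admissible* if
$$
\sum_{j\le l}\alpha_jx_j\ge A_l^2/2\qquad(l=1,\dots,L).
\tag{4}
$$

**Lemma 4.** *Let $\alpha\ne0$ be admissible and let $k\ge1$. On instances with logit shares, item revenues in the ladder and $\mathcal F=\mathcal F_k$, no rule has a ratio below $V=V(\alpha)$. This remains true if a $2$-monotone predictor is supplied.*

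*Proof.* Delete the levels with $\alpha_l=0$, and fix $\epsilon>0$.

**Step 1: Arbitrary sets of levels.** Let $F$ interpolate linearly between $F(0)=0$ and the values $F(A_l)=\sum_{j\le l}\alpha_jx_j$. By (4) and the convexity of $a^2/2$, we have $F(a)\ge a^2/2$ on $[0,A_L]$. Since $x_l$ increases with $l$, $F(a)$ is the least cost of collecting mass $a$ when level $l$ supplies up to $\alpha_l$ at unit cost $x_l$. So every set $J$ of levels satisfies
$$
\sum_{l\in J}\alpha_lx_l\ge\frac12\Big(\sum_{l\in J}\alpha_l\Big)^2 .
\tag{5}
$$

**Step 2: Logit weights.** On $\mathbb R_+^L$, define
$$
\Psi(\theta)=(1+\epsilon)\sum_l\alpha_lx_l\theta_l+\frac12\sum_{j,l}\alpha_j\alpha_l\ln\big(e^{-\theta_j}+e^{-\theta_l}\big).
$$
Apply (5) to $J=\{l:\theta_l>z\}$ and integrate over $z>0$. This gives
$$
\frac12\sum_{j,l}\alpha_j\alpha_l\min(\theta_j,\theta_l)\le\sum_l\alpha_lx_l\theta_l .
$$
Each logarithm in $\Psi$ is at least $-\min(\theta_j,\theta_l)$, so $\Psi(\theta)\ge\epsilon\sum_l\alpha_lx_l\theta_l$. Hence $\Psi$ attains its minimum. At a minimizer, set
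$$
w_l=e^{-\theta_l},\qquad g(W)=\sum_j\frac{\alpha_j}{W+w_j}.
$$
There the partial derivatives $\partial_l\Psi=\alpha_l[(1+\epsilon)x_l-w_lg(w_l)]$ are nonnegative. That is,
$$
t_lw_l\le(1+\epsilon)/g(w_l).
\tag{6}
$$

By Cauchy–Schwarz, $1/g(W)$ is the minimum of $\sum_j\beta_j^2(W+w_j)/\alpha_j$ over probability vectors $\beta$. So $1/g$ is positive and concave on $[0,\infty)$. Take any $\xi\ge0$ with $\sum_l\xi_l\le1$, and put $W=\sum_l\xi_lw_l$. Jensen's inequality, with the remaining mass placed at $0$, and (6) give
$$
g(W)\sum_l\xi_lt_lw_l\le1+\epsilon .
\tag{7}
$$

**Step 3: The instances.** At each level $l$, create $m\ge k$ items with revenue $t_l$ and weight $w_l$. Draw a level $j$ with probability $\alpha_jt_j/V$. Draw a uniformly random set $T$ of $k$ items from that level, and let the model be $\mathcal M_T$. Then $R^*\ge R(T)=t_j$.

Fix $S\in\mathcal F_k$ with $k\xi_l$ items at level $l$. It meets $T$ with probability at most $k^2/m$, and in that case we use $R(S)/R^*\le1$. Otherwise Lemma 2 gives $R(S)=\sum_l\xi_lt_lw_l/(W+w_j)$. By (7),
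$$
\mathbb E\,\frac{R(S)}{R^*}\le\frac{g(W)}V\sum_l\xi_lt_lw_l+\frac{k^2}m\le\frac{1+\epsilon}V+\frac{k^2}m .
$$
The shares do not depend on $T$, so neither does the rule's lottery. Its expected fraction of $R^*$ therefore obeys the same bound for some $T$. Now let $m\to\infty$ and $\epsilon\to0$.

**Step 4: The predictor.** Supply $y(S)=-\ln w(S)$, which does not depend on $T$. If $y(S)\le y(S')$, then $Q(S,S')\ge1/2$. By Lemma 1, this predictor is $2$-monotone in every $\mathcal M_T$. ∎

### C.3 Proof of Theorem 2

The upper bound follows from Lemmas 1 and 3. For the lower bound we apply Lemma 4, with $k=1$ for a ladder and with any $k$ for an interval. It suffices to find admissible vectors whose values approach the area of a convex cover.

**Ladders.** Maximize $V(\alpha)$ subject to (4) and $\alpha\ge0$. This is a convex program. Its feasible set is compact because $A_L\le2x_L$, and small positive vectors are strictly feasible. At an optimum there are therefore multipliers $\lambda_l\ge0$, positive only where (4) is tight, such that
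$$
t_j\le\sum_{l\ge j}\lambda_l(A_l-x_j),\qquad\text{with equality if }\alpha_j>0 .
$$
So $\varphi(x)=\sum_l\lambda_l(A_l-x)^+$ is a convex cover, and
$$
V(\alpha)=\sum_l\lambda_l\Big(A_l^2-\sum_{j\le l}\alpha_jx_j\Big)=\sum_l\frac{\lambda_lA_l^2}2=\int_0^\infty\varphi .
$$

**Intervals.** A cover must dominate $1/x$ on $[1/\rho,1]$. Each function below has nondecreasing slopes and vanishes after its last vertex. It is at least $1/x$ at $1/\rho$, at $1$ and at every vertex in between. Since $1/x$ is convex, each is a convex cover.

We also use the *midpoint construction*. Given $0=A_0<\dots<A_L$, set $x_l=(A_{l-1}+A_l)/2$ and $\alpha_l=A_l-A_{l-1}$. Then (4) holds with equality.

- *Case $1\le\rho\le3$.* Join $(0,1+\rho)$ to $(1+1/\rho,0)$. The area is $(1+\rho)^2/(2\rho)$. On the ladder $(\rho,1)$, take $\alpha_1=\alpha_2=(1+\rho)/(2\rho)$. The first constraint in (4) is equivalent to $\rho\le3$, the second is an equality, and $V$ equals the area. For $\rho=1$, take one level with $\alpha_1=2$.

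- *Case $3\le\rho\le4$.* Join $(0,2\rho-2)$, $(2/\rho,2)$ and $(2-2/\rho,0)$. The slopes are $-\rho(\rho-2)\le-\rho/(\rho-2)$, and the area is $4-4/\rho$. The midpoint construction with $A_1=2/\rho$ and $A_2=2-2/\rho$ gives the ladder $(\rho,1)$ and $V=4-4/\rho$.

- *Case $\rho\ge4$.* Join $(0,3\rho/2)$ to $(2/\rho,\rho/2)$, follow $1/x$ to $(1/2,2)$, and join that point to $(3/2,0)$. The area is $2+\ln(\rho/4)+1$. Apply the midpoint construction with $A_1=2/\rho$, then a partition of $[2/\rho,1/2]$, and finally $A_L=3/2$. The ladder lies in $[1,\rho]$, and $V$ tends to the area as the partition is refined.

This proves (1) and the theorem. ∎

For the remark on widely spaced ladders, the convex cover $\sum_lt_l(2-x/x_l)^+$ has area $2L$. The midpoint construction with $A_l=2x_l-A_{l-1}$ gives $V=\sum_l2(1-A_{l-1}/x_l)$, which tends to $2L$ because $A_{l-1}\le2x_{l-1}$.

### C.4 Proof of Theorem 3

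Let $\tau=\sqrt{\ln(2|\mathcal F|^2/\delta)/(2n)}$. There are $|\mathcal F|^2$ tickets and off-diagonal head-to-head shares in total. By Hoeffding's inequality, with probability at least $1-\delta$ all of them satisfy $|\hat Q-Q|\le\tau$ and $|\hat r-\bar r|\le\rho\tau$. True and empirical tickets lie in $[1,\rho]$, so on this event
$$
G(S,T)\ge\frac{\bar r(S)\hat Q(S,T)}{\bar r(T)}-\rho\tau\ge\frac{\hat G(S,T)}{(1+\rho\tau)^2}-\rho\tau .
$$
The empirical game satisfies the hypotheses of Lemma 3, so its value is at least $1/\Gamma$, where $\Gamma=\Gamma([1,\rho])\ge2$. The guaranteed fraction is then at least
$$
\frac{1-2\rho\tau}{\Gamma}-\rho\tau\ge\frac1\Gamma-2\rho\tau .\qquad∎
$$

### C.5 Proof of Theorem 4

Given a lottery $\mu$, choose $T\in\mathcal F$ with $\sum_S\mu_SG(S,T)\le v^*$. In $\mathcal M_T$ we have $R(S)/R(T)=G(S,T)$, which proves the first claim. In the MNL model with $w_0=w(T)$,
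$$
\frac{R(S)}{R(T)}=\frac{\bar r(S)}{\bar r(T)}\cdot\frac{2w(S)}{w(S)+w(T)}\le2G(S,T).
$$
The predictor $-\ln w(S)$ has the form $\eta+a^*$ for every $w_0$, which proves the second claim. ∎

## D Proofs for Section 7

### D.1 Proof of Theorem 5

For any nonempty $J\subseteq\mathcal I$, we first construct a random $\hat S_J\subseteq J$ of size at most $k$ such that
$$
\mathbb E D(\hat S_J)\ge D(T)/(2+\epsilon)\qquad\text{for all }T\subseteq J\text{ with }|T|\le k .
\tag{8}
$$
If $k<k_0(\epsilon)$, run Algorithm 1 on the subsets of $J$ of size at most $k$, with all revenues set to $1$. Steps 1 and 2 handle large $k$.

**Step 1: A stable lottery.** Let $c_i(S)=q_i(S\cup\{i\})$ for $i\notin S$, and $c_i(S)=0$ for $i\in S$. This is nonincreasing in $S$, because $p_i$ decreases and $D$ increases when items are added. For any $j\ge1$, we construct a random $S\subseteq J$ with $1\le|S|\le j$ and
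$$
\mathbb E\,c_i(S)\le1/j\qquad\text{for all }i\in J .
\tag{9}
$$

Run exponential weights on $J$ for $N$ rounds. In round $s$, let $S_s$ be the set of $j$ independent draws from the current distribution $\xi_s$, and give item $i$ the gain $c_i(S_s)$.

Among $j+1$ independent draws, the values of $c$ for each draw against the other $j$ sum to at most $1$. Indeed, the nonzero terms are shares of distinct items in a single assortment. By exchangeability, $\mathbb E\sum_i\xi_{s,i}c_i(S_s)\le1/(j+1)$.

For any sequence of gains in $[0,1]$, exponential weights has average regret at most $\sqrt{\ln|J|/(2N)}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Choose $N$, polynomial in $j$ and $\ln|J|$, so that this is at most $1/(j(j+1))$. Returning $S_s$ for a uniformly random $s$ gives (9).

**Step 2: Purchase probability.** Let $j=\lfloor k^{4/5}\rfloor$ and $\gamma=k^{-1/5}$. Run Step 1 three times independently, with sizes $k-2j$, $j$ and $j$. Call the outputs $S^0,S^1,S^2$, and let $\hat S_J$ be their union. Every queried assortment has at most $k$ items.

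Fix a nonempty $T$. If $c_i(\hat S_J)>\gamma$, then both $c_i(S^1)$ and $c_i(S^2)$ exceed $\gamma$. By Markov's inequality, independence and a union bound, this happens for some $i\in T$ with probability at most $k/(j\gamma)^2=O(k^{-1/5})$.

Suppose it does not happen, and write $S=\hat S_J$. Since $D(S\cup\{i\})-D(S)\le c_i(S)D(S\cup\{i\})$, each $i\in T$ satisfies
$$
D(S\cup\{i\})-D(S)\le D(S)\,\frac{c_i(S^0)}{1-\gamma}.
$$
A union bound over lists gives $D(T)\le D(S)+\sum_{i\in T}[D(S\cup\{i\})-D(S)]$. Hence
$$
\frac{D(S)}{D(T)}\ge\Big(1+\sum_{i\in T}\frac{c_i(S^0)}{1-\gamma}\Big)^{-1}.
$$
The right side never exceeds $1$. By Jensen's inequality and (9),
$$
\frac{\mathbb E D(\hat S_J)}{D(T)}\ge\Big(1+\frac{k}{(k-2j)(1-\gamma)}\Big)^{-1}-O(k^{-1/5})=\frac12-O(k^{-1/5}).
$$
This proves (8) for $k\ge k_0(\epsilon)$.

**Step 3: Revenue.** We may assume $\max_ir_i=\rho$. Let $J_t=\{i:r_i\ge t\}$. Draw $t=1$ with probability $1/(1+\ln\rho)$, and spread the remaining probability over $(1,\rho]$ with density $1/(t(1+\ln\rho))$. Offer $\hat S_{J_t}$. An optimal $T$ satisfies
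$$
R^*=\int_0^\rho\sum_{i\in T\cap J_t}p_i(T)\,dt\le D(T)+\int_1^\rho D(T\cap J_t)\,dt .
$$
Since $R(\hat S_{J_t})\ge t\,D(\hat S_{J_t})$, applying (8) to $T\cap J_t$ gives expected revenue at least $R^*/((2+\epsilon)(1+\ln\rho))$. ∎

### D.2 Proof of Proposition 2

Normalize $R_{\max}=1$.

*Without a predictor.* For a probability vector $\pi$ on $\mathcal F$, let $B_S=\sum_T\pi_TQ(S,T)\in[0,1]$. Then $\sum_S\pi_SB_S\ge1/2$ and $\bar r(S)B_S\ge\bar r(S)+B_S-1$. Hence $\max_S\bar r(S)B_S\ge\sum_T\pi_T\bar r(T)-1/2$. By the minimax theorem, some lottery $\mu$ satisfies
$$
\sum_S\mu_S\,\bar r(S)Q(S,T)\ge\bar r(T)-1/2\qquad\text{for all }T\in\mathcal F .
$$
Multiplying by $D(T)\le1$ and using Lemma 1 bounds the gap by $1/2$.

For the lower bound, take $m$ items of unit revenue and equal weight, with $\mathcal F=\mathcal F_1$. Under $\mathcal M_{\{j\}}$ with $j$ uniform, every item has expected gap $(m-1)/(2m)$.

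*With a predictor.* Draw $t$ with density $1/t$ on $[1/e,1]$. Offer $S(t)$, or any assortment if none has ticket at least $t$. For an optimal $T$, the expected revenue is at least $D(T)(\bar r(T)-1/e)$. So the gap is at most $1/e$.

For the lower bound, use the models of Appendix B with $t_1=1$ and $t_L=1/e$, and draw $j$ with probability $(x_j-x_{j-1})/e$. As $\omega\to\infty$, every assortment has expected revenue $1/e$, while $\mathbb E R^*\to\Lambda/e$. Refining the ladder gives $\Lambda\to2$. ∎

### D.3 Proof of Proposition 3

For each predictor, choose a feasible assortment that minimizes its score. There are at most $M$ such favorites, and one of them is optimal. Since $Q(S,S)=1$, every probability vector $\pi$ on the favorites satisfies
$$
\max_S\sum_T\pi_TQ(S,T)\ge\sum_{S,T}\pi_S\pi_TQ(S,T)\ge\frac12+\frac12\sum_S\pi_S^2\ge\frac{M+1}{2M}.
$$
The game restricted to the favorites therefore has value at least $(M+1)/(2M)$.

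For the lower bound, take $M$ items of equal weight and $\mathcal F=\mathcal F_1$. Let predictor $j$ be $y^{(j)}(S)=-Q(S,\{j\})$, which is order-preserving in $\mathcal M_{\{j\}}$. The rule receives the same input in all $M$ models. When the model is drawn uniformly, each item earns on average the fraction $(M+1)/(2M)$ of $R^*$. ∎
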